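# The exact safeguard for Barzilai-Borwein stepsizes in Bregman operator splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Bregman operator splitting for $\min\{\phi(Bu)+\frac12\|Au-f\|^2\}$, with $\phi$ finite and convex, when the stepsize parameter is the larger of a constant $\delta_{\min}$ and the Barzilai-Borwein (BB) quotient. The BOSVS algorithm makes this iteration convergent by adding a line search and a rule that raises $\delta_{\min}$. We show that $\delta_{\min}=\|A\|^2/2$ is the exact worst-case threshold for dispensing with these devices. At or above it, if the solution set is nonempty and bounded, the iterates are bounded and all cluster points are optimal. If $\phi$ is also semialgebraic, as for total variation (TV), the whole sequence converges. For every smaller positive ratio $\delta_{\min}/\|A\|^2$, we construct TV problems with undersampled Fourier data, and starting guesses, for which the objective stays a fixed amount above its minimum. If the line search constant of BOSVS is at least $0.99$, the examples can be chosen so that every trial step is accepted. When $\delta_{\min}=0$, the iterates can be unbounded.

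**Keywords** Total variation image reconstruction · Bregman operator splitting · Barzilai-Borwein stepsize · Convergence threshold · Parametric resonance

## 1 Introduction

Many image reconstruction models lead to the problem

$$\min_{u\in\mathbb C^N}\ \Psi(u):=\phi(Bu)+\frac12\|Au-f\|^2, \tag{1.1}$$

where $A$ and $B$ are linear and $\phi$ is convex and finite. In TV regularization, $B$ is the discrete gradient and $\phi(w)=\alpha\sum_i\|w_i\|$ with $\alpha>0$.

Bregman operator splitting (BOS) applies the alternating direction method of multipliers to the constraint $w=Bu$, with the Hessian $A^{\mathsf T}A$ replaced by $\delta_kI$. It converges for a constant $\delta_k>\|A\|^2$ [18], and the theory of indefinite proximal terms [14] lowers this bound to $\|A\|^2/2$. The split Bregman BB scheme (SBB) of [4, 17] obtains $\delta_k$ from the BB formula [1] and is often much faster. Its safeguarded form is

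$$\delta_k=\max\left\{\delta_{\min},\ \frac{\|A(u^k-u^{k-1})\|^2}{\|u^k-u^{k-1}\|^2}\right\}. \tag{1.2}$$

Chen, Hager, Yashtini, Ye, and Zhang [5] observed numerically that SBB may fail to converge. Their algorithm, BOSVS, uses (1.2) to start a line search, and it multiplies $\delta_{\min}$ by a factor $\tau>1$ each time $\delta_k$ increases. The second device makes $\delta_k$ eventually monotone, and their convergence proof rests on this property. The same device is used in the $O(1/k)$ analysis of [8] and in the multiblock method of [9].

Other convergence results also restrict the changes in the stepsize. Variable metric theory [6, 10] assumes that the increases of the metric are summable. The method ALiA [12] needs no line search, but it limits the growth of the primal step and varies the dual step along with it. For the proximal gradient method, BB steps are capped by an adaptive rule in [15]. None of these results applies to (1.2), where the penalty parameter is fixed and $\delta_k$ is free to jump in either direction.

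In this paper we determine how large $\delta_{\min}$ must be for (1.2) to work alone.

1. Suppose that $\delta_{\min}\ge\|A\|^2/2$ and the solution set is nonempty and bounded. Then $\Psi(u^k)$ tends to the minimum, and for semialgebraic $\phi$ the iterates converge (Theorem 3.3).
2. The factor $1/2$ cannot be reduced, even for single-coil magnetic resonance (MR) imaging. Take any mask that contains the zero frequency and omits two frequencies with different Laplacian eigenvalues. If $0<\delta_{\min}<\|A\|^2/2$ and the penalty is small enough, there are data and starting guesses for which no cluster point is optimal. For any fixed penalty, such examples exist on large images (Theorem 4.5).
3. The BOSVS line search, with constant $\sigma\ge0.99$, does not lower the threshold. In particular, [5, Theorem 3.4] cannot be extended to $\tau=1$ (Theorem 5.1). The experiments in [5] use $\sigma=0.99999$.
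4. Let $\delta_{\min}=0$, and use the penalty $10^{-2}$ of those experiments. Then SBB has unbounded runs for every single-coil mask that contains the zero frequency and omits some other one (Theorem 5.2).

The BB gradient method converges on strictly convex quadratics [16], but it can cycle under bound constraints [7] or on a nonquadratic function [3]. In our examples the nonlinearity of $\phi$ plays no part, and the shrinkage step returns zero in every iteration. Instead, each unsampled Fourier mode and its multiplier form a weakly damped oscillator, which the BB rule drives by parametric resonance.

The construction starts from the logarithmic recurrence for the two-dimensional BB method, which goes back to [1]. Periodic patterns of normalized BB iterates have also been used in [13], to rule out superlinear convergence on quadratics. We show that the safeguard creates two patterns with different mean stepsizes. We then combine them using two classical tools, invariant cones from hyperbolic dynamics and rapid switching from control theory.

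### 1.1 Outline of the paper

Section 2 states the algorithm. Section 3 proves convergence at and above the threshold, and Sect. 4 constructs the examples below it. Section 5 treats the BOSVS line search and the unsafeguarded SBB scheme. Section 6 records what remains open.

### 1.2 Notation

Complex spaces are regarded as real Euclidean spaces, so $\langle\cdot,\cdot\rangle$ is the real part of the usual inner product. The adjoints of $A$ and $B$ are $A^{\mathsf T}$ and $B^*$, and $\mathcal N(\cdot)$ denotes a null space. For any sequence, $\Delta w^k=w^{k+1}-w^k$, and we write $s^k=\Delta u^k$. In Sect. 3, $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line.

## 2 The safeguarded algorithm

Figure 1 gives the iteration to be studied.

> **SAFEGUARDED SBB**
>
> Given $\rho,\beta,\delta_{\min}>0$ and $u^1,w^1,b^1$, set $\delta_1=\delta_{\min}$. For $k=1,2,\dots$
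>
> Step 1. $u^{k+1}=\arg\min_u\{\delta_k\|u-u^k+\delta_k^{-1}A^{\mathsf T}(Au^k-f)\|^2+\rho\|Bu-w^k+\rho^{-1}b^k\|^2\}$.
>
> Step 2. $w^{k+1}=\arg\min_w\{\phi(w)+\frac\rho2\|w-Bu^{k+1}-\rho^{-1}b^k\|^2+\frac\beta2\|w-w^k\|^2\}$.
>
> Step 3. $b^{k+1}=b^k+\rho(Bu^{k+1}-w^{k+1})$.
>
> Step 4. $\delta_{k+1}=\max\{\delta_{\min},\|As^k\|^2/\|s^k\|^2\}$, where $0/0=0$.

**Fig. 1** Safeguarded SBB

Both subproblems are strongly convex, so Steps 1–3 are equivalent to

$$\begin{cases}
\delta_ks^k+A^{\mathsf T}(Au^k-f)+B^*\big(b^k+\rho(Bu^{k+1}-w^k)\big)=0,\\
\xi^{k+1}:=b^{k+1}-\beta\Delta w^k\in\partial\phi(w^{k+1}),\\
b^{k+1}=b^k+\rho(Bu^{k+1}-w^{k+1}).
\end{cases} \tag{2.1}$$

Let $\mathcal Z$ be the set of triples $(\bar u,\bar w,\bar b)$ that satisfy

$$A^{\mathsf T}(A\bar u-f)+B^*\bar b=0,\qquad \bar b\in\partial\phi(\bar w),\qquad B\bar u=\bar w. \tag{2.2}$$

Since $\phi$ is finite, the solutions of (1.1) are exactly the first components of the points of $\mathcal Z$.

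BOSVS treats the value from Step 4 as a trial value. For a fixed $\sigma\in(0,1)$, it computes

$$\Delta_k=\sigma\big(\delta_k\|s^k\|^2+\rho\|Bu^{k+1}-w^k\|^2\big)-\|As^k\|^2,\qquad Q_{k+1}=\bar\eta_kQ_k+\Delta_k, \tag{2.3}$$

where $Q_1=0$ and $0\le\bar\eta_k\le(1-1/k)^2$. The trial value is enlarged until $Q_{k+1}\ge-C_0/k^2$, where $C_0>0$ is given. If the accepted $\delta_k$ exceeds $\delta_{k-1}$, then $\delta_{\min}$ is multiplied by $\tau$.

## 3 Convergence analysis

Throughout this section, $\delta_{\min}\ge\|A\|^2/2$. Dividing $\phi,\rho,\beta,b^k,\delta_k$ by $\delta_{\min}$, and $A,f$ by $\sqrt{\delta_{\min}}$, leaves $u^k$ and $w^k$ unchanged. We may therefore assume that

$$\delta_{\min}=1,\qquad \|A\|^2\le2,\qquad t_k:=\delta_k-1\in[0,1].$$

For $v=(w,b)$ and $z=(u,w,b)$, put

$$|v|^2=(\rho+\beta)\|w\|^2+\rho^{-1}\|b\|^2,\qquad |z|^2=\|u\|^2+|v|^2.$$

The first lemma isolates the algebra behind [5, (3.12)].

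**Lemma 3.1** *Suppose that*

$$F+B^*\big(b+\rho(Bu^+-w)\big)=0,\qquad \xi^+=b^+-\beta(w^+-w),\qquad b^+=b+\rho(Bu^+-w^+).$$

*Then*

$$|v^+|^2-|v|^2+\beta\|w^+-w\|^2+\rho\|Bu^+-w\|^2+2\langle\xi^+,w^+\rangle+2\langle F,u^+\rangle=0.$$

*Proof* With $U=Bu^+$, the hypotheses give

$$\begin{aligned}
2\langle F,u^+\rangle&=-2\langle b,U\rangle-2\rho\langle U-w,U\rangle,\\
2\langle\xi^+,w^+\rangle&=2\langle b,w^+\rangle+2\rho\langle U-w^+,w^+\rangle-\beta\big(\|w^+\|^2-\|w\|^2+\|w^+-w\|^2\big),\\
\rho^{-1}\big(\|b^+\|^2-\|b\|^2\big)&=2\langle b,U-w^+\rangle+\rho\|U-w^+\|^2.
\end{aligned}$$

Add these equations. On the right, the terms containing $b$ cancel, and the terms containing $\rho$ sum to $\rho(\|w\|^2-\|w^+\|^2-\|U-w\|^2)$. □

With fixed parameters, the successive differences of the alternating direction method are nonincreasing in a suitable norm [11]. The next lemma shows that a weighted version of this property survives the jumps of the BB rule. Define

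$$m_k=\frac{\|As^k\|}{\sqrt2},\qquad a_k=\big(\|s^k\|^2-m_k^2\big)^{1/2},\qquad W_k=|\Delta v^k|^2+\delta_k^2a_k^2+\delta_km_k^2.$$

Then $|\Delta z^k|^2\le W_k\le4|\Delta z^k|^2$.

**Lemma 3.2**

(I) *Let $R_k=\beta\|\Delta w^{k+1}-\Delta w^k\|^2+\rho\|Bs^{k+1}-\Delta w^k\|^2$. For every $k\ge1$,*

$$W_k-W_{k+1}\ge R_k+\tfrac14\big(t_k\|As^k\|^2+t_{k+1}\|s^k\|^2\big). \tag{3.1}$$

(II) *Let $\epsilon_k=(t_k+t_{k+1})^{1/2}\|s^k\|$. If $\mathcal N(A)\cap\mathcal N(B)=\{0\}$, then*

$$\sum_{k\ge j+2}\epsilon_k^2\le CW_j\quad\text{for all }j\ge1. \tag{3.2}$$

*Proof* We omit the index $k$ and use a prime for the index $k+1$. Apply Lemma 3.1 to the difference of (2.1) at iterations $k+1$ and $k$, for which $F=\delta's'-(\delta I-A^{\mathsf T}A)s$. By the monotonicity of $\partial\phi$,

$$|\Delta v|^2-|\Delta v'|^2\ge R+2\delta'\|s'\|^2-2\langle(\delta I-A^{\mathsf T}A)s,s'\rangle.$$

In the decomposition

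$$\delta I-A^{\mathsf T}A=\delta\big(I-\tfrac12A^{\mathsf T}A\big)-(1-t)\big(\tfrac12A^{\mathsf T}A\big),$$

both matrices in large parentheses are positive semidefinite. By the Cauchy–Schwarz inequality, the last inner product is therefore at most $\delta aa'+(1-t)mm'$. Since $\delta'(2-\delta')=1-t'^2$, we obtain

$$W-W'-R\ge\big[\delta^2a^2-2\delta aa'+(1-t'^2)a'^2\big]+\big[\delta m^2-2(1-t)mm'+\delta'm'^2\big].$$

If $t'=0$, the first bracket is a square. The second is at least

$$\big(\delta-(1-t)^2\big)m^2=(3t-t^2)m^2\ge t\|As\|^2,$$

which gives (3.1).

If $t'>0$, then $\delta'$ equals the BB quotient. Hence

$$m^2=\tfrac12(1+t')\|s\|^2,\qquad a^2=\tfrac12(1-t')\|s\|^2.$$

For $t'<1$, minimization over $a'$ shows that the first bracket is at least

$$-\frac{\delta^2t'^2}{1+t'}\,\frac{\|s\|^2}2\ \ge\ -\frac{\delta^2t'}2\,\frac{\|s\|^2}2.$$

For $t'=1$ we have $a=0$, so the bracket vanishes and the same bound holds. Minimization over $m'$ shows that the second bracket is at least

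$$\big(\delta\delta'-(1-t)^2\big)\frac{\|s\|^2}2\ge(2t+\delta t')\frac{\|s\|^2}2.$$

The two brackets thus sum to at least

$$\Big(2t+\frac{t'(1-t^2)}2\Big)\frac{\|s\|^2}2\ge\frac{3t+t'}4\|s\|^2.$$

Since $\|As\|^2\le2\|s\|^2$, this proves (I).

Under the hypothesis of (II), $\|s\|^2\le C(\|As\|^2+\|Bs\|^2)$ for every vector $s$. Thus, for $k\ge3$,

$$t_k\|s^k\|^2\le C\big(t_k\|As^k\|^2+t_k\|s^{k-1}\|^2+\|B(s^k-s^{k-1})\|^2\big).$$

The last squared norm is at most $C(R_{k-1}+R_{k-2})$, because

$$B(s^k-s^{k-1})=(Bs^k-\Delta w^{k-1})+(\Delta w^{k-1}-\Delta w^{k-2})-(Bs^{k-1}-\Delta w^{k-2}).$$

Now (3.1) yields $\epsilon_k^2\le C(W_{k-2}-W_{k+1})$, and summation gives (3.2). □

**Theorem 3.3** *Suppose that the solution set of (1.1) is nonempty and bounded, and that $\delta_{\min}\ge\|A\|^2/2$. For any $\rho,\beta>0$ and any starting guess, the iterates $z^k=(u^k,w^k,b^k)$ of Fig. 1 have the following properties.*

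(a) *They are bounded, and all their cluster points lie in $\mathcal Z$. Hence $\Psi(u^k)\to\min\Psi$, and $u^k$ converges if the solution is unique.*

(b) *If $\phi$ is semialgebraic, then $z^k$ converges to a point of $\mathcal Z$.*

*Proof* Boundedness of the solution set implies $\mathcal N(A)\cap\mathcal N(B)=\{0\}$. Hence (3.2) holds and $\epsilon_k\to0$.

Fix $\bar z\in\mathcal Z$ and write $z_e^k=z^k-\bar z$, with the same notation for the components. Apply Lemma 3.1 to the difference of (2.1) and (2.2), for which $F=(1+t_k)s^k+A^{\mathsf T}Au_e^k$. We use the relations

$$\begin{aligned}
2\langle s^k,u_e^{k+1}\rangle&=\|u_e^{k+1}\|^2-\|u_e^k\|^2+\|s^k\|^2,\\
2\langle Au_e^k,Au_e^{k+1}\rangle&\ge\tfrac12\|Au_e^{k+1}\|^2-\tfrac23\|As^k\|^2,
\end{aligned}$$

together with $\|As^k\|^2\le(1+t_{k+1})\|s^k\|^2$ and $t_k\|s^k\|\le\epsilon_k$. Moreover, since $\Delta b^k=\rho(Bu^{k+1}-w^k-\Delta w^k)$,

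$$\tfrac13\|s^k\|^2+\beta\|\Delta w^k\|^2+\rho\|Bu^{k+1}-w^k\|^2\ge cW_k.$$

The result is

$$|z_e^{k+1}|^2+cW_k+\Gamma_{k+1}\le|z_e^k|^2+\epsilon_k^2+2\epsilon_k|z_e^{k+1}|, \tag{3.3}$$

where $c$ does not depend on $\bar z$ and

$$\Gamma_k=\tfrac12\|Au_e^k\|^2+2\langle\xi^k-\bar b,w_e^k\rangle\ge0.$$

We claim that

$$\Gamma_k\ge c|z_e^k|-C. \tag{3.4}$$

Let $D(w)=\phi(w)-\phi(\bar w)-\langle\bar b,w-\bar w\rangle\ge0$. Then $\xi^k-\bar b\in\partial D(w^k)$. Testing the subgradient inequality on the unit ball around $\bar w$, where $D$ is bounded, gives

$$\langle\xi^k-\bar b,w_e^k\rangle\ge D(w^k)+\|\xi^k-\bar b\|-C.$$

The nonnegative convex function

$$G(u,w)=\tfrac12\|A(u-\bar u)\|^2+D(w)+\|Bu-w\|$$

satisfies $G(u,Bu)=\Psi(u)-\Psi(\bar u)$. Its zero set is therefore nonempty and bounded, and convexity implies $G(u,w)\ge c\|(u-\bar u,w-\bar w)\|-C$. The vectors $Bu^k-w^k=\Delta b^{k-1}/\rho$ and $b^k-\xi^k=\beta\Delta w^{k-1}$ are bounded, because $W_k$ is nonincreasing. These facts prove (3.4).

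Since $\epsilon_k\to0$, (3.3) and (3.4) give $|z_e^{k+1}|\le\max\{|z_e^k|,C\}$ for large $k$. Thus $z^k$ is bounded. Summing (3.3), we find

$$cjW_j\le C+C\sum_{k\le j}\epsilon_k=o(j).$$

Hence $W_k\to0$ and $\Delta z^k\to0$. The graph of $\partial\phi$ is closed, so passing to the limit in (2.1) along any convergent subsequence gives (2.2). This proves (a).

For (b), we use the Łojasiewicz inequality [2, Corollary 2.6.7]. It states that if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_2$ vanishes wherever $F_1$ does, then $|F_2|^q\le C|F_1|$ for some positive integer $q$. On a closed ball containing the iterates, take

$$F_1(z)=\|A^{\mathsf T}(Au-f)+B^*b\|+\|Bu-w\|+\|w-\operatorname{prox}_\phi(w+b)\|,$$

and let $F_2$ be the distance to $\mathcal Z$ in the norm $|\cdot|$. By (2.1), $F_1(z^{k+1})\le C|\Delta z^k|$. As $F_1$ is Lipschitz continuous, $F_1(z^k)\le CW_k^{1/2}$. Consequently, $E_k:=F_2(z^k)^2\le CW_k^\gamma$ for some $\gamma\in(0,1)$.

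In (3.3), choose $\bar z$ to be the point of $\mathcal Z$ nearest to $z^k$. Both $|z_e^{k+1}|$ and $\epsilon_k$ are then at most $CW_k^{\gamma/2}$, so

$$E_{k+1}+cW_k\le E_k+C\epsilon_kW_k^{\gamma/2}.$$

Sum over $j+2\le k\le2j$, where $j\ge2$. By (3.2) and the Cauchy–Schwarz inequality,

$$c(j-1)W_{2j}\le CW_j^\gamma+C(jW_j)^{1/2}W_j^{\gamma/2}.$$

Young's inequality turns this into

$$W_{2j}\le\tfrac18W_j+Cj^{-1}W_j^\gamma.$$

Choose $K\ge4W_2$ so large that $CK^\gamma\le K/8$. Induction gives $W_j\le Kj^{-1-\gamma}$ for $j=2,4,8,\dots$. For these $j$, (3.2) implies

$$\sum_{k=j+2}^{2j+1}\epsilon_k\le C(jW_j)^{1/2}\le Cj^{-\gamma/2}.$$

Therefore $\sum_k\epsilon_k<\infty$. Finally, (3.3) implies $|z_e^{k+1}|\le|z_e^k|+3\epsilon_k$ for every $\bar z\in\mathcal Z$. Taking $\bar z$ to be a cluster point proves that $z^k\to\bar z$. □

For TV regularization, $\phi$ is semialgebraic, and the solution set is nonempty and bounded whenever $A$ does not annihilate the constant images.

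## 4 Nonconvergence analysis

### 4.1 Test problems

Consider TV regularization of $n\times n$ periodic images, with $B$ given by forward differences of unit spacing. The normalized Fourier modes are eigenvectors of $B^*B$, with eigenvalues in $[0,8]$. Let $e_0$ be the constant mode, and let $e_1,e_2$ be two other modes, with eigenvalues $\nu_1,\nu_2>0$. Assume that

$$A^{\mathsf T}Ae_0=\lambda e_0\quad(\lambda>0),\qquad Ae_1=Ae_2=0,\qquad f=A\bar u, \tag{4.1}$$

where $\bar u$ is a constant image. Then $\bar u$ is the unique solution of (1.1), and $\Psi(\bar u)=0$.

The main example is single-coil MR imaging. There $A=P\mathcal F$, where $\mathcal F$ is the unitary Fourier transform and the mask $P$ retains the frequency of $e_0$ and omits those of $e_1,e_2$. In this case $\lambda=\|A\|^2=1$.

Put $\kappa_j=\rho\nu_j/\lambda$ and $\theta=\lambda/\delta_{\min}-1$. For $y_k\in\mathbb R$, $r_k>0$, and $x^k,g^k\in\mathbb R^2$, consider the recursion

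$$\begin{cases}
y_{k+1}=-r_ky_k,\\
x_j^{k+1}=x_j^k-(1+r_k)g_j^{k+1},\qquad g_j^{k+1}=g_j^k+\kappa_jx_j^{k+1}\quad(j=1,2),\\
r_{k+1}=\min\{\theta,\ \|g^{k+1}\|^2/y_k^2\}.
\end{cases} \tag{4.2}$$

It is invariant under multiplication of $(y,x,g)$ by a nonzero constant.

**Lemma 4.1** *There is $\bar g>0$ with the following property. If a solution of (4.2) has $r_1=\lambda/\delta_1-1$, and $y_k\ne0$ and $\|g^k\|\le\bar g$ for all $k$, then*

$$u^k=\bar u+y_ke_0+\sum_jx_j^ke_j,\qquad w^k=0,\qquad b^k=\lambda\sum_j\frac{g_j^k}{\nu_j}Be_j,\qquad \delta_k=\frac\lambda{1+r_k}$$

*is a run of the algorithm in Fig. 1.*

*Proof* By (4.2), $b^{k+1}=b^k+\rho Bu^{k+1}$ and

$$s^k=-(1+r_k)\Big(y_ke_0+\sum_jg_j^{k+1}e_j\Big). \tag{4.3}$$

These relations give the first and third lines of (2.1). The second line holds for small $\bar g$, since $\partial\phi(0)$ contains a neighborhood of the origin. By (4.3), the BB quotient is $\lambda y_k^2/(y_k^2+\|g^{k+1}\|^2)$, so Step 4 is the last line of (4.2). □

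### 4.2 Two stepsize patterns

Suppose that $0<\delta_{\min}<\lambda/2$, which means $\theta>1$. As long as $g^k\ne0$, define

$$\ell_k=\log_\theta\frac{|y_k|}{\|g^k\|},\qquad d_k=\log_\theta r_k,\qquad \gamma_k=\log_\theta\frac{\|g^{k+1}\|}{\|g^k\|}.$$

The first and last lines of (4.2) become

$$\ell_{k+1}=\ell_k+d_k-\gamma_k,\qquad d_{k+1}=\min\{1,\,-2\ell_k+2\gamma_k\}. \tag{4.4}$$

For small $\kappa_j$, the vector $g^k$ will move slowly. We therefore begin with the map obtained by setting $\gamma_k=0$:

$$\Phi(\ell,d)=(\ell+d,\ \min\{1,-2\ell\}).$$

Let $J=[-0.4,-0.2]$, with subintervals $J_1=[-0.29,-0.23]$ and $J_2=[-0.37,-0.31]$. Put

$$F_1(a)=5a+1,\quad n_1=7,\qquad F_2(a)=-5a-2,\quad n_2=15.$$

Each $F_i$ maps $J_i$ onto $[-0.45,-0.15]$, which contains $J$ in its interior. The fixed points are $a_1^*=-1/4$ and $a_2^*=-1/3$.

**Lemma 4.2**

(I) *If $a\in J_i$, then $\Phi^{n_i}(a,1)=(F_i(a),1)$. All points along the way satisfy $\ell\ne-1/2$ and $|\ell|,|d|<4$.*

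(II) *Let $\mu_i$ be the mean of $1+\theta^d$ over the periodic orbit through $(a_i^*,1)$. Then $\mu_1<\mu_2$ for every $\theta>1$.*

*Proof* For $a\in J_1\cup J_2$, the orbit begins

$$\begin{aligned}
(a,1)&\to(a+1,-2a)\to(1-a,-2-2a)\to(-1-3a,2a-2)\\
&\to(-3-a,2+6a)\to(5a-1,1)\to(5a,1)\to(5a+1,1).
\end{aligned}$$

If $a\in J_2$, then $5a+1<-1/2$. With $\hat a=5a+2\in[0.15,0.45]$, the next eight points are

$$\begin{aligned}
(\hat a,1)&\to(\hat a+1,-2\hat a)\to(1-\hat a,-2-2\hat a)\to(-1-3\hat a,2\hat a-2)\\
&\to(-3-\hat a,1)\to(-2-\hat a,1)\to(-1-\hat a,1)\to(-\hat a,1).
\end{aligned}$$

This proves (I). Substitution of the fixed points gives

$$\begin{aligned}
\mu_1&=1+\tfrac17\big(3\theta+2\theta^{1/2}+\theta^{-3/2}+\theta^{-5/2}\big),\\
\mu_2&=1+\tfrac1{15}\big(8\theta+\theta^{2/3}+1+\theta^{-2/3}+2\theta^{-4/3}+2\theta^{-8/3}\big).
\end{aligned}$$

With $q=\theta^{1/6}>1$, we have

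$$105q^{16}(\mu_2-\mu_1)=11q^{22}+7q^{20}-30q^{19}+7q^{16}+7q^{12}+14q^8-15q^7-15q+14.$$

The right side is $(q-1)^2$ times the polynomial whose coefficients, in descending order, are

$$11,22,40,28,16,4,\ -1,-6,-11,-16,-14,-12,-10,-8,\ 8,9,10,11,12,13,14.$$

The first six coefficients sum to $121$, and the negative ones sum to $-78$. Hence this polynomial is positive for $q\ge1$. □

### 4.3 Control of the slow variables

Define

$$\mu=\frac{\mu_1+\mu_2}2,\qquad \bar c=\frac{\mu_2-\mu_1}{2\mu}>0,\qquad c_k=\frac{1+r_k}\mu-1.$$

On the two periodic orbits, $c_k$ has mean $-\bar c$ and $\bar c$, respectively. With $h_j=\sqrt{\mu\kappa_j}$ and $X_j^k=\sqrt{\kappa_j/\mu}\,x_j^k$, the middle line of (4.2) reads

$$g_j^{k+1}=g_j^k+h_jX_j^{k+1},\qquad X_j^{k+1}=X_j^k-h_j(1+c_k)g_j^{k+1}. \tag{4.5}$$

Let $\zeta^k=g^k-\mathrm iX^k\in\mathbb C^2$. Fix $\omega>0$ with $\omega\ne1$, and put $\omega_1=1$, $\omega_2=\omega$. If $h_1$ is small and $h_2/h_1$ is near $\omega$, then (4.5) is a discretization of

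$$\dot\zeta_j=\mathrm i\omega_j\big(\zeta_j+c(t)\operatorname{Re}\zeta_j\big),\qquad j=1,2. \tag{4.6}$$

For $c=0$, a solution is

$$\zeta^*(t)=\big(e^{\mathrm i\psi_1(t)},e^{\mathrm i\psi_2(t)}\big),\qquad \psi_1(t)=t,\quad \psi_2(t)=\omega t+\psi_0.$$

Call a point of $\mathbb C^2$ *regular* if its real and imaginary parts are both nonzero vectors. Fix $\psi_0$ so that $\zeta^*(t)$ is regular for every $t$. Only the times $t\in\frac\pi2\mathbb Z$ need checking, so only countably many values of $\psi_0$ are excluded.

**Lemma 4.3** *Given $\varepsilon>0$, there exist $T>1$, $\varepsilon_0>0$, an open ball $U$ centered at $\zeta^*(0)$, and a compact set $K$ with the following properties.*

(a) *Every point of $K$ is regular and lies within $\varepsilon$ of the curve $\zeta^*$.*

(b) *For each $\zeta(0)\in U$ there is a control $c:[0,T]\to[-\bar c,\bar c]$ for which the solution of (4.6) ends at $\zeta(T)=\zeta^*(T)\in U$, and the $\varepsilon_0$-neighborhood of its path lies in $K$.*

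(c) *These controls are uniformly Lipschitz continuous on $[0,1]$ and vanish on $(1,T]$.*

*Proof* Let $V$ be the span of the functions $\cos^2\psi_j$ and $\sin\psi_j\cos\psi_j$, $j=1,2$, on $[0,1]$. They are linearly independent because the frequencies $2$ and $2\omega$ are distinct and positive. At $c=0$ and $\zeta(0)=\zeta^*(0)$, the derivative of $\zeta_j(1)$ in the direction $c\in V$ is

$$\mathrm i\omega_je^{\mathrm i\psi_j(1)}\int_0^1c(t)\,e^{-\mathrm i\psi_j(t)}\cos\psi_j(t)\,dt.$$

If this vanishes for both $j$, then $c$ is orthogonal to $V$, and hence $c=0$. The derivative is thus an isomorphism from $V$ onto $\mathbb C^2$. By the implicit function theorem, every $\zeta(0)$ near $\zeta^*(0)$ is steered to $\zeta^*(1)$ by some $c\in V$, and $c\to0$ as $\zeta(0)\to\zeta^*(0)$.

Choose $\varepsilon_1\in(0,\varepsilon]$ so that the closed $\varepsilon_1$-neighborhood $K_1$ of $\zeta^*([0,1])$ consists of regular points. Take $U$ so small that $|c|\le\bar c$ and the controlled paths stay within $\varepsilon_1/2$ of $\zeta^*([0,1])$.

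There are positive integers $q$ for which $q\omega$ is arbitrarily close to an integer. Hence some $T=2\pi q$ satisfies $\zeta^*(T)\in U$. Extend the controls by zero, so that every path follows $\zeta^*$ on $[1,T]$. Choose $\varepsilon_0\in(0,\varepsilon_1/2]$ so that the closed $\varepsilon_0$-neighborhood $K_2$ of $\zeta^*([1,T])$ consists of regular points. Then $K=K_1\cup K_2$ satisfies (a) and (b). Property (c) holds because $V$ is finite dimensional. □

### 4.4 A nonconvergent sequence

The values $c_k$ are dictated by the BB rule, so we cannot prescribe them. We show that they can nevertheless be made to imitate the controls of Lemma 4.3 forever, through the choice of the single number $y_1$.

**Lemma 4.4** *Let $K$ be as in Lemma 4.3. There is $h_0>0$ such that, if $h_1\le h_0$ and $|h_2/h_1-\omega|\le h_0$, then (4.2) has a solution with $r_1=\theta$ and*

$$\zeta^k\in K,\qquad |\ell_k|\le4,\qquad |d_k|\le4\qquad\text{for all }k\ge1.$$

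*Proof* Write $h=h_1$. The constants below may depend on $\theta$ and on the objects in Lemma 4.3, but not on $h$ or $h_0$. The state of the recursion (4.4)–(4.5) is $(\ell,d,\zeta)$.

*Returns.* Start from $(a,1,\zeta)$, with $a\in J_i$ and $\zeta\in K$, and perform $n_i$ iterations. We call this a return of type $i$. Since $0<r_k\le\theta$ and $\|g\|$ is bounded away from zero on $K$, we have $\Delta\zeta^k=O(h)$ and $\gamma_k=O(h)$ during the return.

By Lemma 4.2(I), for small $h_0$ every minimum in (4.4) is attained on the same branch as for $\Phi$, and $|\ell|,|d|\le4$ throughout. The return therefore ends at a point $(a^+,1,\zeta^+)$ that depends smoothly on $(a,\zeta,h_1,h_2)$, including at $h_1=h_2=0$. Hence, for some constant $M$, the difference

$$(a^+,\zeta^+)-(F_i(a),\zeta)$$

and its derivative with respect to $(a,\zeta)$ are bounded by $Mh$.

An *arc* is a set $\{(a,1,Z(a)):a\in J\}$, where $Z$ is continuously differentiable and $\|Z'\|\le Mh$. Suppose that $Z(J)\subset K$. Along the part of the arc over $J_i$, for $Mh\le1/2$,

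$$\left|\frac{da^+}{da}\right|\ge5-2Mh\ge4,\qquad \left\|\frac{d\zeta^+}{da}\right\|\le3Mh.$$

For small $h$, the range of $a^+$ also contains $J$. Thus, for either choice of $i$, a closed piece of the arc is mapped onto a new arc by a return of type $i$. We may choose the types freely, as long as the $\zeta$-components of the arcs remain in $K$.

*Averages.* Consider $q$ consecutive returns of type $i$, with successive values $a_0,\dots,a_q\in J$. Since $|F_i'|=5$, backward induction gives $|a_l-a_i^*|=O(5^{l-q}+h)$. The sum of $1+r_k-\mu_i$ over the return starting at $a_l$ is $O(|a_l-a_i^*|+h)$. Over all $q$ returns, therefore,

$$\sum_k\big(c_k-(-1)^i\bar c\big)=O(1+qh). \tag{4.7}$$

*One stage.* Take an arc with $Z(J)\subset U$, and number the iterations from $0$. Pick $\zeta(0)\in Z(J)$, and let $c(t)$ and $\zeta(t)$ be given by Lemma 4.3. The stage consists of $\lfloor T/(mh)\rfloor$ blocks of $m=105\lceil h^{-1/2}\rceil$ iterations each.

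For the block beginning at iteration $k_0$, let $m'$ be a multiple of $105$ nearest to

$$\frac m2\Big(1+\frac{c(k_0h)}{\bar c}\Big)\in[0,m].$$

Use returns of type 2 for the first $m'$ iterations, and returns of type 1 for the rest. By (4.7), the sum of $c_k$ over the block is $mc(k_0h)+O(1)$.

The sum of $c(kh)$ over the block is also $mc(k_0h)+O(1)$, since $m^2h=O(1)$. The exception is the block containing the time $t=1$, where the error is $O(m)$. An incomplete block likewise contributes $O(m)$. As there are $O(h^{-1/2})$ blocks, at every iteration $l$ of the stage we have

$$h\sum_{k<l}\big(c_k-c(kh)\big)=O(\sqrt h). \tag{4.8}$$

By (4.5),

$$\Delta\zeta_j^k=\mathrm ih\omega_j\big(\zeta_j^k+c_k\operatorname{Re}\zeta_j^k\big)+O(hh_0).$$

Sum this relation. Since $\sum_{k<l}\|\Delta\zeta^k\|=O(1)$, summation by parts and (4.8) allow us to replace $c_k$ by $c(kh)$ at a total cost of $O(\sqrt h)$. Also $\zeta^0-\zeta(0)=O(h)$ on the initial arc. Thus

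$$\zeta_j^l=\zeta_j(0)+\mathrm ih\omega_j\sum_{k<l}\big(\zeta_j^k+c(kh)\operatorname{Re}\zeta_j^k\big)+O(\sqrt{h_0}).$$

The values $\zeta(kh)$ satisfy the same relation with error $O(h)$. The discrete Gronwall inequality now yields

$$\|\zeta^l-\zeta(lh)\|=O(\sqrt{h_0}). \tag{4.9}$$

These estimates hold for every orbit that follows the chosen returns, provided that each return so far began in $K$. For small $h_0$, the error in (4.9) is less than $\varepsilon_0$. Induction on the returns then shows that all iterates of the stage lie in $K$. The stage ends at time $T-O(\sqrt h)$, so the $\zeta$-component of the last arc is within $O(\sqrt{h_0})$ of $\zeta^*(T)$. For small $h_0$, it is contained in $U$.

*Infinitely many stages.* Begin with the arc $Z\equiv\zeta^*(0)$ and repeat the stage indefinitely. The points of this arc that pass through the first $l$ selected pieces form a decreasing sequence of nonempty compact sets. Any point of their intersection gives the required solution. □

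**Theorem 4.5** *Consider a TV problem satisfying (4.1). Let $0<\delta_{\min}<\lambda/2$ and $\alpha,\beta>0$. Assume one of the following.*

(a) *$\nu_1\ne\nu_2$, and $\rho$ is sufficiently small, depending on $\lambda,\delta_{\min},\nu_1,\nu_2$.*

(b) *$\rho>0$ is arbitrary, $e_1$ and $e_2$ have frequencies $(1,0)$ and $(2,0)$, and $n$ is sufficiently large, depending on $\lambda,\delta_{\min},\rho$.*

*Then there are starting guesses arbitrarily close to $(\bar u,0,0)$ for which the iterates of Fig. 1 are bounded and satisfy*

$$\inf_k\Psi(u^k)>\min\Psi.$$

*Proof* In case (a), take $\omega=\sqrt{\nu_2/\nu_1}=h_2/h_1$ and note that $h_1\to0$ as $\rho\to0$. In case (b), take $\omega=2$. Here $\nu_j=4\sin^2(\pi j/n)$, so $h_1\to0$ and $h_2/h_1=2\cos(\pi/n)\to2$ as $n\to\infty$.

In both cases Lemma 4.4 applies. Since $K$ is a compact set of regular points, it provides a bounded solution of (4.2) with $y_k\ne0$ and $\inf_k\|x^k\|>0$. After multiplication by any sufficiently small positive constant, this solution gives a run of the algorithm by Lemma 4.1. Along that run,

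$$\Psi(u^k)\ge\alpha\|Bu^k\|=\alpha\Big(\sum_j\nu_j(x_j^k)^2\Big)^{1/2}$$

is bounded away from $0=\min\Psi$. □

Applying case (b) with $A=\sqrt L\,P\mathcal F$, and combining it with Theorem 3.3, gives the threshold.

**Corollary 4.6** *Fix $\rho,\beta,\delta_{\min},L>0$. The following statements are equivalent.*

(a) *For every problem (1.1) with $\|A\|^2\le L$ and a nonempty bounded solution set, and for every starting guess, the iterates of Fig. 1 satisfy $\Psi(u^k)\to\min\Psi$.*

(b) *$\delta_{\min}\ge L/2$.*

*The equivalence remains true if (a) is restricted to TV problems.*

The endpoint $L/2$ is admissible as a safeguard, although it is not admissible as a constant stepsize parameter. Indeed, $\delta_k\equiv\lambda/2$ gives $y_{k+1}=-y_k$ in the test problem.

## 5 Connection with BOSVS and SBB

We first show that the BOSVS line search can fail to detect the oscillation of Sect. 4.

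**Theorem 5.1** *Let $\alpha,\beta,\rho,\delta_{\min}>0$, let $L>2\delta_{\min}$, and let $0.99\le\sigma<1$. Consider BOSVS with $\tau=1$, first trial value $\delta_{\min}$, and later trial values (1.2). There exist a TV problem, with $\|A\|^2=L$ and a unique solution, and a starting guess such that every trial value is accepted and*

$$\inf_k\Psi(u^k)>\min\Psi.$$

*This holds for all admissible $C_0$ and $\bar\eta_k$.*

*Proof* Take $\theta>1$ close to $1$, with $\lambda:=(1+\theta)\delta_{\min}\le L$. Let $A=D\mathcal F$, where $D$ is diagonal with entry $\sqrt\lambda$ at the zero frequency, $0$ at the frequencies $(1,0)$ and $(2,0)$, and $\sqrt L$ elsewhere. Apply the construction of Theorem 4.5(b), with $\psi_0=\pi/4$ and $\varepsilon=0.01$.

This phase is admissible. The real part of $\zeta^*(t)$ is nonzero because $\cos t=0$ implies $\cos(2t+\pi/4)\ne0$. For the imaginary part,

$$\sin\frac\pi4\le|\sin(2t+\pi/4)|+2|\sin t|\le\sqrt5\,\|\operatorname{Im}\zeta^*(t)\|.$$

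Since $\|\zeta^*(t)\|^2=2$, it follows that $\|X\|^2\ge0.09$ and $\|\zeta\|^2\le2.1$ on $K$.

The sign of $\Delta_k$ in (2.3) is unaffected by scaling, so we evaluate it on the unscaled solution from Lemma 4.4. With $p_k=1+r_k$, (4.3) gives

$$\frac{\Delta_k}\lambda=\sigma\Big(p_k\big(y_k^2+\|g^{k+1}\|^2\big)+\mu\|X^{k+1}\|^2\Big)-p_k^2y_k^2.$$

Lemma 4.4 shows that $r_k\in[\theta^{-4},\theta^4]$ and

$$|y_k|/\|g^{k+1}\|=\theta^{\ell_{k+1}-d_k}\in[\theta^{-8},\theta^8].$$

Also, $\mu\to2$ as $\theta\to1$. Hence, uniformly in $k$ and $n$,

$$\frac{\Delta_k}\lambda=2\sigma\|X^{k+1}\|^2-4(1-\sigma)\|g^{k+1}\|^2+O(\theta-1)\ge0.09+O(\theta-1).$$

Fix $\theta$ so close to $1$ that the last expression is positive, and then take $n$ large. Now $\Delta_k>0$, and therefore $Q_{k+1}>0$, for every $k$. The line search never changes $\delta_k$, and BOSVS reproduces the run of Theorem 4.5. □

We turn to the unsafeguarded scheme. It is Fig. 1 with $\delta_{\min}=0$ and a given $\delta_1>0$. Lemma 4.1 remains valid with $\theta=\infty$, and only one unsampled mode is needed.

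**Theorem 5.2** *Assume (4.1) for $e_0$ and $e_1$ only. Suppose that $\kappa:=\rho\nu_1/\lambda\le1/10$, $\delta_{\min}=0$, and $0<\delta_1<\lambda$. Then there is $\varepsilon>0$ such that the SBB iterates $u^k$ are unbounded whenever*

$$u^1=\bar u+ye_0+xe_1,\qquad w^1=b^1=0,$$

*with real $x,y$ satisfying $0<|y|<\varepsilon|x|$ and $|x|<\varepsilon$.*

*Proof* Set $x_2^k=g_2^k=0$ in (4.2). Write $G_k=g_1^k$, $Y_k=|y_k|$, and $N_k=2G_k-G_{k-1}$. Eliminating $x_1^k$ gives, for $k\ge2$,

$$G_{k+1}=\frac{N_k}{1+\kappa+\kappa r_k},\qquad Y_{k+1}=r_kY_k,\qquad r_{k+1}=\frac{G_{k+1}^2}{Y_k^2}. \tag{5.1}$$

Call an index $k$ *good* if

$$|G_{k-1}|<|G_k|,\qquad r_k>M,\qquad Y_{k+1}>M|G_k|.$$

We claim that, for $M$ large, if $k$ is good then $k+8$ is good and

$$Y_{k+9}\ge2Y_{k+1},\qquad |G_{k+8}|\le|G_k|,\qquad \max_{0\le l\le8}|G_{k+l}|\le3|G_k|. \tag{5.2}$$

Relabel the good index as $0$, scale so that $G_0=1$, and put $R=Y_1>M$. Then $1<N_0<3$. Below, $\sim$ means that the ratio tends to $1$ uniformly as $M\to\infty$. The symbol $\asymp$ means that, for large $M$, the ratio lies between positive constants depending only on $\kappa$. Let $c=1/(1+\kappa)$ and $a=c(4c-1)$, so that $10/11\le c<1$ and $a>2$.

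By (5.1), if $r_k\to0$ then $G_{k+1}\sim cN_k$. If $r_k\to\infty$, then

$$G_{k+1}\sim\frac{N_k}{\kappa r_k},\qquad r_{k+1}\sim\frac{N_k^2}{\kappa^2Y_{k+1}^2},\qquad Y_{k+2}\sim\frac{N_k^2}{\kappa^2Y_{k+1}}.$$

Since $r_0\to\infty$, we have $G_1\to0$, $r_1\to0$, and $Y_2\sim N_0^2/(\kappa^2R)$. The next two iterations give

$$G_2\sim-c,\qquad r_2\sim\frac{c^2}{R^2},\qquad G_3\sim-2c^2,\qquad r_3\sim\frac{4c^4\kappa^4R^2}{N_0^4}.$$

Hence $N_3\sim-a$ and $Y_4=r_3r_2Y_2\sim4c^6\kappa^2/(N_0^2R)$. Since $r_3\to\infty$,

$$G_4\sim-\frac{aN_0^4}{4c^4\kappa^5R^2},\qquad r_4\asymp R^2,\qquad Y_5\sim\frac{a^2N_0^2R}{4c^6\kappa^4}.$$

Now $N_4\sim2c^2$ and $r_4\to\infty$, so

$$G_5\asymp R^{-2},\qquad r_5\asymp R^{-2},\qquad Y_6\sim\frac{4c^4}{\kappa^2Y_5}.$$

In particular, $G_4<0<G_5$. We find in succession that

$$G_6\asymp R^{-2},\qquad r_6\asymp R^{-6},\qquad G_7=O(R^{-2}),\qquad r_7=O(R^{-2}).$$

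For large $M$, it follows that $(1+\kappa+\kappa r_k)^{-1}\in[0.9,1]$ for $k=5,6,7$. Therefore

$$G_6\ge\max\{1.8G_5,\ 0.9|G_4|\},\qquad 1.3G_6\le G_7\le2G_6,\qquad 1.1G_7\le G_8\le2G_7.$$

Consequently $G_8\asymp R^{-2}$, $Y_7=r_6Y_6\asymp R^{-7}$, and $r_8\asymp R^{10}$. Finally,

$$Y_9=\frac{G_7^2G_8^2Y_5^2}{G_6^2Y_6^3}\ge0.81\,\frac{G_4^2Y_5^2}{Y_6^3},\qquad \frac{G_4^2Y_5^2}{Y_6^3}\sim\frac{a^{12}N_0^{18}}{2^{20}c^{50}\kappa^{24}}\,R\ge\frac{10^{24}}{2^8}\,R.$$

For large $M$, these estimates show that the index $8$ is good and that (5.2) holds. They also show that every $r_k$ is positive.

Return to the original numbering. The starting guess has $G_1=0$, $r_1>0$, and

$$G_2=\frac{\kappa x}{1+\kappa+\kappa r_1},\qquad r_2=\frac{G_2^2}{y^2},\qquad Y_3=\frac{r_1G_2^2}{|y|}.$$

Thus the index $2$ is good when $\varepsilon$ is small. By (5.2), $Y_k$ is unbounded, while $|G_k|\le3\kappa\varepsilon$ for all $k$. Taking $3\kappa\varepsilon\le\bar g$, we may apply Lemma 4.1, and $\|u^k-\bar u\|\ge Y_k$. □

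For $A=P\mathcal F$ and $\rho=10^{-2}$, we have $\kappa\le0.08$ for every omitted frequency. Theorem 5.2 therefore covers every undersampling mask that contains the zero frequency.

## 6 Conclusion

Over problems with a nonempty bounded solution set, the safeguarded BB rule is globally convergent in objective value exactly when $\delta_{\min}\ge\|A\|^2/2$. In that range, neither a line search nor eventual monotonicity of $\delta_k$ is needed. Below it, TV problems give counterexamples, and for $\sigma\ge0.99$ these persist under the BOSVS line search. The rule that raises $\delta_{\min}$ is thus an essential part of BOSVS.

The lower bound is a worst-case statement. The starting guesses in Theorems 4.5 and 5.1 are special, and we do not know whether failure occurs on a set of positive measure for every $\delta_{\min}<\|A\|^2/2$. We also leave open the line search with $\sigma<0.99$, and whether Theorem 3.3(b) holds for every finite convex $\phi$.

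## References

1. Barzilai, J., Borwein, J.M.: Two point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
2. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
3. Burdakov, O., Dai, Y.-H., Huang, N.: Stabilized Barzilai-Borwein method. J. Comput. Math. **37**, 916–936 (2019)
4. Chen, Y., Hager, W.W., Huang, F., Phan, D.T., Ye, X., Yin, W.: Fast algorithms for image reconstruction with application to partially parallel MR imaging. SIAM J. Imaging Sci. **5**, 90–118 (2012)
5. Chen, Y., Hager, W.W., Yashtini, M., Ye, X., Zhang, H.: Bregman operator splitting with variable stepsize for total variation image reconstruction. Comput. Optim. Appl. **54**, 317–342 (2013)
6. Combettes, P.L., Vũ, B.C.: Variable metric forward-backward splitting with applications to monotone inclusions in duality. Optimization **63**, 1289–1318 (2014)
7. Dai, Y.-H., Fletcher, R.: Projected Barzilai-Borwein methods for large-scale box-constrained quadratic programming. Numer. Math. **100**, 21–47 (2005)
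8. Hager, W.W., Yashtini, M., Zhang, H.: An $O(1/k)$ convergence rate for the variable stepsize Bregman operator splitting algorithm. SIAM J. Numer. Anal. **54**, 1535–1556 (2016)
9. Hager, W.W., Zhang, H.: Inexact alternating direction multiplier methods for separable convex optimization. arXiv:1604.02494 (2016)
10. He, B., Liao, L.-Z., Han, D., Yang, H.: A new inexact alternating directions method for monotone variational inequalities. Math. Program. **92**, 103–118 (2002)
11. He, B., Yuan, X.: On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. Numer. Math. **130**, 567–577 (2015)
12. Jang, U., Sun, K., Yin, W., Ryu, E.K.: ALiA: adaptive linearized ADMM. arXiv:2602.15000 (2026)
13. Li, D., Jiang, X., Hong, M.: Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579 (2026)
14. Li, M., Sun, D., Toh, K.-C.: A majorized ADMM with indefinite proximal terms for linearly constrained convex composite optimization. SIAM J. Optim. **26**, 922–950 (2016)
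15. Ou, H., Themelis, A.: Safeguarding adaptive methods: global convergence of Barzilai-Borwein and other stepsize choices. arXiv:2404.09617 (2024)
16. Raydan, M.: On the Barzilai and Borwein choice of steplength for the gradient method. IMA J. Numer. Anal. **13**, 321–326 (1993)
17. Ye, X., Chen, Y., Huang, F.: Computational acceleration for MR image reconstruction in partially parallel imaging. IEEE Trans. Med. Imaging **30**, 1055–1063 (2011)
18. Zhang, X., Burger, M., Osher, S.: A unified primal-dual algorithm framework based on Bregman iteration. J. Sci. Comput. **46**, 20–46 (2011)
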